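# Failure Probabilities of Cross-Validation for Kernel Regression with Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how often cross-validation fails in univariate kernel regression. The design density is smooth and positive, the regression function has two continuous derivatives, the leading bias and variance constants are nonzero, and the kernel is symmetric, unimodal and compactly supported. Windows lie between $n^{-1+\varepsilon}$ and $n^{-\varepsilon}$. If the errors have $p\ge2$ bounded conditional moments, cross-validation misses the smallest squared error by a fixed factor with probability $O(n^{9/5-p})$. For a scale model with regularly varying error tails of index greater than two we obtain exact asymptotics. These show that the exponent is best possible.

## 1. Introduction

Suppose $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a real pair $(X,Y)$. Put $\mu(x)=E(Y\mid X=x)$ and $\Delta_i=Y_i-\mu(X_i)$. The Nadaraya–Watson estimator with kernel $K$ and window $h$ is
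$$\hat\mu_n(x\mid h)=\sum_jY_jK\{(x-X_j)/h\}\Big/\sum_jK\{(x-X_j)/h\},$$
with $0/0=0$. Write $\hat\mu_{ni}$ for the version that omits the $i$th pair. For a compact interval $A$, the cross-validation criterion and the squared error are
$$\alpha_n(h)=n^{-1}\sum_{X_i\in A}\{Y_i-\hat\mu_{ni}(X_i\mid h)\}^2,\qquad \beta_n(h)=n^{-1}\sum_{X_i\in A}\{\hat\mu_n(X_i\mid h)-\mu(X_i)\}^2 .$$
Let $\hat h$ minimise $\alpha_n$ over an interval $H$, and set
$$D_n(h)=\alpha_n(h)-\beta_n(h)-n^{-1}\sum_{X_i\in A}\Delta_i^2,\qquad R_n=\beta_n(\hat h)\big/\inf_H\beta_n .$$

Hall [8] treated the rectangular kernel, errors with four bounded conditional moments, and $H=[\eta n^{-1/5},\lambda n^{-1/5}]$. His main theorem is
$$\sup_H|D_n|=o_p(n^{-4/5}).\tag{1.1}$$
Let $h_0$ be the asymptotically optimal deterministic window. Combined with his expansion of $\beta_n$, (1.1) gives, in probability,
$$\hat h/h_0\to1,\tag{1.2}$$
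$$R_n\to1.\tag{1.3}$$

Our purpose is to replace these limits by sharp probability bounds. Under the smoothness conditions of Sect. 2, and with only bounded conditional variance, we prove an inequality for $D_n$ whose exceptional probability is smaller than any prescribed power of $n$. The error tails enter it through one quantity, the largest product of two errors at neighbouring design points. With two moments it reduces the remainder in (1.1) to $O_p(n^{-9/10+\gamma})$ for every $\gamma>0$. With Hall's four moments it gives $P(R_n>1+\delta)=O(n^{-11/5})$.

We then take a scale model for the errors, with tail asymptotic to a multiple of $x^{-\kappa}$, $\kappa>2$. On Hall's range, the assertions (1.1), (1.2) and (1.3) fail by a small fixed amount with probabilities of three different exact orders,
$$n^{1-3\kappa/5},\qquad n^{1-\kappa/2},\qquad n^{9/5-\kappa},$$
and we identify the constants. For Student errors with five degrees of freedom the orders are $n^{-2}$, $n^{-3/2}$ and $n^{-16/5}$. The last is the smallest because a single outlier moves the minimiser of $\beta_n$, and cross-validation follows it. Efficiency is lost when two comparable outliers fall within a window of each other. In this sense $\hat h$ is more reliable than $h_0$ itself.

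The closest later result is that of Härdle and Marron [10]. They proved almost sure optimality over a wide range of windows, in any dimension and under weaker smoothness conditions than ours, but for Hölder continuous kernels and with moments of every order. Li [12] gave moment conditions for optimality over discrete families of linear estimators. Härdle, Hall and Marron [9] and Chiu [4] described the typical fluctuations of the selected window, which for smooth kernels have relative size $n^{-1/10}$. Leung [11] studied a robust criterion for data with outliers. For deterministic windows there are large deviation principles for the estimator [13] and concentration inequalities for leave-one-out criteria [1]. We know of no earlier determination of the failure probabilities above.

Our truncation arguments follow Fuk and Nagaev [6], and we use a moment inequality of Giné, Latała and Zinn [7]. The idea that a rare event for heavy-tailed variables is produced by the fewest possible large values is well established for sums; see [14, 15].

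## 2. Results

The following conditions are assumed throughout.

(C1) $K$ is a bounded symmetric probability density, nonincreasing on $[0,\infty)$ and zero outside $[-\frac12,\frac12]$.

(C2) On an open interval $A'\supset A$, the variable $X$ has a positive, continuously differentiable density $f$, the function $\mu$ has two continuous derivatives, and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ is bounded.

(C3) With $g=(f'\mu'/f+\frac12\mu'')\int v^2K(v)\,dv$, the constants $c_1=\int K^2\int_A\sigma^2$ and $c_2=\int_Ag^2f$ are positive.

The hypotheses under which [8] obtains (1.2) imply these conditions. The function $I(u)=c_1/u+c_2u^4$ is smallest at $u_0=(c_1/4c_2)^{1/5}$, and $h_0=u_0n^{-1/5}$.

Fix $0<\varepsilon<1/5$ and put $H_n=[n^{-1+\varepsilon},n^{-\varepsilon}]$. The search interval $H\subset H_n$ is nonrandom and may depend on $n$. Since a minimum need not be attained, $\hat h$ denotes any measurable choice in $H$ with $\alpha_n(\hat h)\le\inf_H\alpha_n+n^{-2}$.

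Call $(i,j)$ an *$h$-pair* if $i\ne j$, $|X_i-X_j|\le h$, and both points are within distance $h$ of $A$. Define
$$\Pi(h)=\max\{|\Delta_i\Delta_j|:(i,j)\text{ is an }h\text{-pair}\},$$
an empty maximum being zero.

**Theorem 1.** *Assume* (C1)–(C3). *For any $\gamma,M>0$ there is a constant $C$ such that, with probability at least $1-Cn^{-M}$,*
$$|D_n(h)|\le n^\gamma\{h+(nh)^{-1}\}^{1/2}\beta_n(h)+C(n^2h)^{-1}\Pi(h)\qquad\text{for all }h\in H_n .$$
*Moreover, if $H=[\eta n^{-1/5},\lambda n^{-1/5}]$ with $0<\eta<\lambda<\infty$, then $\sup_H|D_n|=O_p(n^{-9/10+\gamma})$.*

**Theorem 2.** *Assume* (C1)–(C3), *and let $E(|\Delta_1|^p\mid X_1=x)$ be bounded on $A'$ for some $p\ge2$. For any $\gamma>0$ there is a constant $C$ such that*
$$P\Big\{\sup_H|D_n|/\beta_n>\delta\Big\}+P(R_n>1+\delta)\le Cn^{9/5}(\delta n)^{-p}\tag{2.1}$$
*whenever $n^\gamma\sup_H\{h+(nh)^{-1}\}^{1/2}\le\delta\le1$.*

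Thus a fixed $\delta$ is allowed on the whole of $H_n$, while on Hall's range $\delta$ may be almost as small as $n^{-1/10}$.

For exact asymptotics we add a further condition.

(C4) For $X_i\in A'$ we have $\Delta_i=\sigma(X_i)\xi_i$, where $\sigma$ is continuous and positive. The $\xi_i$ are independent and identically distributed, independent of the design, with mean zero and unit variance. The tail $Q(x)=P(|\xi_1|>x)$ is regularly varying with index $-\kappa$, where $\kappa>2$, and $P(\xi_1>x)/Q(x)\to q\in[0,1]$. Finally $H=H_n\cap n^{-1/5}U$, where $U=[\eta,\lambda]\cap(0,\infty)$ and $0\le\eta<u_0<\lambda\le\infty$.

Write $K_u(y)=u^{-1}K(y/u)$. The next theorem concerns the events that one outlier can cause.

**Theorem 3.** *Assume* (C1)–(C4).

(a) *If $1<t<\lambda/u_0$, then*
$$P(|\hat h/h_0-1|>t-1)\sim nQ(n^{1/2})\Big\{(t^5-1)\int_A\sigma^2\Big\}^{-\kappa/2}\int_A\sigma^\kappa f^{1-\kappa/2}.$$
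*Also $P\{\beta_n(h_0)>t\inf_H\beta_n\}\ge cnQ(n^{1/2})$ for some $c>0$ and all large $n$.*

(b) *If $0<\eta<\lambda<\infty$ and $\delta>0$, then*
$$P\Big(\sup_H|D_n|>\delta n^{-4/5}\Big)\sim nQ(n^{3/5})(2/\delta)^\kappa\int_Af(x)\sigma^\kappa(x)E(Z_x^\kappa)\,dx,$$
*where, for a two-sided standard Wiener process $W$,*
$$Z_x=\sup_{\eta\le u\le\lambda}\Big|u^2g(x)+2\sigma(x)f(x)^{-1/2}\int K_u\,dW\Big|.$$

To describe the effect of two outliers, define for real $\zeta_1,\zeta_2$ and $y\neq0$
$$\beta_\infty(u)=I(u)+(\zeta_1^2+\zeta_2^2)(K_u*K_u)(0)+2\zeta_1\zeta_2(K_u*K_u)(y),$$
$$\alpha_\infty(u)=\beta_\infty(u)-4\zeta_1\zeta_2K_u(y).$$
We shall see that, for almost every $(\zeta_1,\zeta_2,y)$, the lower semicontinuous envelope of $\alpha_\infty$ on $U$ has a unique minimiser $u^*$. Put $R_\infty=\beta_\infty(u^*)/\min_U\beta_\infty$. Let $\nu$ have density $q\kappa\zeta^{-\kappa-1}$ for $\zeta>0$ and $(1-q)\kappa|\zeta|^{-\kappa-1}$ for $\zeta<0$, and set
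$$\Psi(t)=\iiint 1(R_\infty>t)\,\nu(d\zeta_1)\,\nu(d\zeta_2)\,dy .$$

**Theorem 4.** *Assume* (C1)–(C4).

(a) *The function $\Psi$ is finite on $(1,\infty)$ and positive on $(1,\lambda/\eta)$, where $\lambda/0=\infty$. At each continuity point $t>1$ of $\Psi$,*
$$\frac{P(R_n>t)}{n^{9/5}Q(n^{1/2})^2}\to\tfrac12\Psi(t)\int_A\sigma^{2\kappa}f^{2-\kappa}.$$

(b) *If $\delta=\delta_n\to0$ and $\delta\ge n^{-1/10+\gamma}$ for some $\gamma>0$, then for some $c>0$ and all large $n$,*
$$P\{|D_n(h_0)|>\delta\beta_n(h_0)\}\ge cn^{9/5}Q\{(\delta n)^{1/2}\}^2 .$$

By monotonicity, $P(R_n>t)$ has exact order $n^{9/5}Q(n^{1/2})^2$ for every $t\in(1,\lambda/\eta)$. Taking $\kappa$ slightly larger than $p$ shows that the exponent $p$ in (2.1) cannot be increased. This applies to both probabilities in (2.1) when $\delta$ is small and fixed, and to the first when $\delta\to0$ as in (b).

## 3. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Write
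$$m=n^{1/5},\qquad N=nh,\qquad r=N^{-1}+h^4,\qquad K_{ij}=K\{(X_i-X_j)/h\}.$$
Fix a compact interval $A''\subset A'$ with $A$ in its interior. Observations outside $A''$ play no part, and we set their errors equal to zero.

For $X_i\in A$ and $j\ne i$ let $S_{ij}=K_{ij}/\sum_{l\ne i}K_{il}$. All other entries of the matrix $S$ are zero. Put $d_i=\sum_jS_{ij}\{\mu(X_j)-\mu(X_i)\}$ and $\beta_n^*=n^{-1}\|d+S\Delta\|^2$. Let $s_j^2$ be the diagonal entries of $S^TS$, let $G_1$ be its off-diagonal part, and let $G_2=S+S^T$. Then
$$n\beta_n^*=\|d\|^2+\sum s_j^2\Delta_j^2+2(S^Td)^T\Delta+\Delta^TG_1\Delta,\tag{3.1}$$
$$nD_n=n(\beta_n^*-\beta_n)-2d^T\Delta-\Delta^TG_2\Delta.\tag{3.2}$$
We compare these terms with the random quantity
$$V=nr+\sum s_j^2\Delta_j^2 .$$
Since $V\ge1/h$, we have $h^{-1/2}\le V^{1/2}\le h^{1/2}V$.

A statement is called *likely* if, for each $M$, its constants can be chosen so that it fails with probability $O(n^{-M})$. We put $L=n^\theta$, where $0<\theta<\varepsilon/10$ is fixed and as small as required. If independent events have probabilities summing to $\rho$, the chance that at least $k$ of them occur is at most $\rho^k$. So when $\rho=O(1/L)$, it is likely that only boundedly many occur.

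Part (I) proves Theorems 1 and 2, and part (II) proves Theorems 3 and 4.

### (I) Upper bounds

**(I.i) The design.** Call the design *regular* if the number of its points in every interval $J\subset A''$ differs from $n\int_Jf$ by at most $(1+n|J|)^{1/2}\log^2n$. Bernstein's inequality for intervals with endpoints on a grid of mesh $1/n$, followed by monotonicity, shows that regularity is likely. This remains true if two design points are prescribed.

Suppose the design is regular, and $\psi$ has total variation $v$ and vanishes outside a subinterval of $A''$ of length $h$. Integration by parts gives
$$\Big|\sum\psi(X_i)-n\int\psi f\Big|\le CvN^{1/2}\log^2n.\tag{3.3}$$
Apply this to $K\{(x-\cdot)/h\}$, to its square restricted to $A$, and to its product with $\mu(\cdot)-\mu(x)$. The last function has variation $O(h)$. After Taylor expansion we obtain, uniformly in $h\in H_n$, $X_i\in A$ and $X_j\in A''$,
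$$S_{ij}=\frac{K_{ij}}{Nf(X_i)}\{1+O(h+N^{-1/2}\log^2n)\}\qquad(j\ne i),\tag{3.4}$$
$$Ns_j^2=f(X_j)^{-1}\int K^2(v)1_A(X_j+hv)\,dv+o(1),\tag{3.5}$$
$$d_i=h^2g(X_i)+o(r^{1/2}),\qquad\|d\|^2=c_2nh^4+o(nr).\tag{3.6}$$
In particular $s_j^2\le C/N$ always, and $s_j^2\ge c/N$ when $X_j\in A$. The row and column sums of $S$ are bounded, and hence so is its operator norm.

Let $G$ be $G_1$ or $G_2$, and let $\ell$ be $d$ or $S^Td$. Then $G_{ij}=0$ unless $(i,j)$ is an $h$-pair, each index belongs to at most $CN$ such pairs, and
$$|G_{ij}|\le C/N,\qquad\sum_iG_{ij}^2\le Cs_j^2,\qquad|\ell_j|\le C(Nr)^{1/2}s_j\le Cr^{1/2}.\tag{3.7}$$
For $G_1$ the second bound follows from the bound on the operator norm. For $S^Td$ the third follows from the Cauchy–Schwarz inequality. For $G_2$ and $d$, use the lower bound for $s_j$ on $A$.

For $X_i\in A$ we can write $\hat\mu_n(X_i)-\mu(X_i)=(1-t_i)(d+S\Delta)_i+t_i\Delta_i$ with $0\le t_i\le C/N$. Since $\sum_{X_i\in A}\Delta_i^2\le CNV$, it follows that
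$$n|\beta_n-\beta_n^*|\le CN^{-1/2}(n\beta_n^*+V).\tag{3.8}$$

It suffices to prove our likely bounds for one $h$ at a time, conditionally on a regular design and with uniform constants. To see this, note that each $K_{ij}$ is bounded and monotone in $h$. Given $C'$, we can therefore partition $H_n$ into polynomially many intervals, possibly degenerate, on each of which the set of $h$-pairs is constant and $h$ and every $K_{ij}$ vary by at most $n^{-C'}$. By Chebyshev's inequality it is likely that $\max|\Delta_i|\le n^C$. For large $C'$, every linear and quadratic form used below then varies by at most $n^{-10}$ on each interval. A union bound over one point from each interval gives uniformity in $h$.

**(I.ii) Linear and quadratic forms.** In the next two lemmas the design is fixed and regular, and $e_1,\dots,e_n$ are independent centred variables with variances at most $C$.

**Lemma 1.** *For any fixed vector $a$, it is likely that*
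$$|a^Te|\le CL^2\|a\|+C\max_i|a_ie_i| .$$

*Proof.* The expected number of terms with $|a_ie_i|>L\|a\|$ is $O(L^{-2})$, so it is likely that there are boundedly many. The sum of the other terms has mean $O(\|a\|/L)$ and variance $O(\|a\|^2)$. By Bernstein's inequality it exceeds $CL^2\|a\|$ in modulus with probability at most $2\exp(-cL)$. ∎

**Lemma 2.** *If also $|e_i|\le2Ln^{1/2}$, and $G$ is $G_1$ or $G_2$, it is likely that*
$$|e^TGe|\le CL^3h^{-1/2}+CN^{-1}\max|e_ie_j|,$$
*the maximum being over $h$-pairs with $|e_i|,|e_j|>1$.*

*Proof.* Put $T=L^2nh^{1/2}$. Consider the graph whose edges are the $h$-pairs with $|e_ie_j|>T$. Both ends of an edge satisfy $|e_i|>LN^{1/2}/2$. The expected number of such indices within distance $h$ of a given design point is $O(L^{-2})$. Hence it is likely that all degrees are bounded.

The expected number of edges is at most $CnN/T^2=CL^{-4}$. Disjoint edges occur independently, so the graph has $k$ disjoint edges with probability at most $(CL^{-4})^k$. Together with the degree bound, this makes it likely that the total number of edges is bounded. The edges therefore contribute at most the second term in the lemma.

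The other pairs contribute $\sum_{i\ne j}\psi_{ij}(e_i,e_j)$, where $\psi_{ij}(x,y)=G_{ij}xy1(|xy|\le T)$. Because $e_j$ is centred,
$$|E\psi_{ij}(x,e_j)|\le C|G_{ij}|x^2/T .$$
The constant and first-order terms in the Hoeffding decomposition thus total at most $C(n+\sum e_i^2)/T$ in modulus. By Bernstein's inequality it is likely that $\sum e_i^2\le L^3n$, and these terms are then $O(Lh^{-1/2})$.

Let $\phi_{ij}$ be the completely degenerate part of $\psi_{ij}$. Proposition 2.4 of [7], with decoupling [5], implies that for each $k>2$ the $k$th absolute moment of $\sum_{i\ne j}\phi_{ij}(e_i,e_j)$ is at most
$$C_k\Big\{\sum_{i,j}E\phi_{ij}^2+\max_i\sup_x\sum_jE\phi_{ij}^2(x,e_j)+\max_{i,j}\|\phi_{ij}\|_\infty^2\Big\}^{k/2},$$
where $x$ ranges over the values of $e_i$. The three terms in braces are $O(1/h)$, $O(L^2/h)$ and $O(L^4/h)$. Markov's inequality with large $k$ makes it likely that the degenerate sum is at most $L^3h^{-1/2}$ in modulus. ∎

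**(I.iii) The main estimate.**

**Lemma 3.** *It is likely that, for all $h\in H_n$,*
$$n|D_n|+\Big|n\beta_n-\|d\|^2-\sum s_j^2\Delta_j^2\Big|\le CL^3(h+N^{-1})^{1/2}V+C\Pi/N,\tag{3.9}$$
$$V\le C(n\beta_n+\Pi/N).\tag{3.10}$$
*The same holds if one or two design points are prescribed and their errors are replaced by zero.*

*Proof.* Fix a regular design. Let $B=Ln^{1/2}$ and $\mathcal J=\{j:|\Delta_j|>B\}$. It is likely that $\mathcal J$ has bounded size. Condition on such a set $\mathcal J$ and on the errors it indexes. The other errors remain independent, with bounded variances and with means $w_i=O(1/B)$. Write
$$\Delta=z+w+e,$$
where $z$ is the restriction of $\Delta$ to $\mathcal J$, and $w$ and $e$ vanish on $\mathcal J$. Lemmas 1 and 2 apply to $e$.

We first treat the terms that do not involve $z$. By (3.7) and Lemma 1, it is likely that
$$|\ell^T(w+e)|\le CL^2(nr)^{1/2}.\tag{3.11}$$
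The coordinates of $Gw$ are $O(1/B)$. Hence $w^TGw=O(1)$, and Lemma 1 makes it likely that $w^TGe=O(L^2)$. Also $|e_i|\le2|\Delta_i|$ when $|e_i|>1$. By Lemma 2 it is therefore likely that
$$|(w+e)^TG(w+e)|\le CL^3h^{-1/2}+C\Pi/N.\tag{3.12}$$

For the terms involving $z$ we use $\sum_{j\in\mathcal J}s_j|\Delta_j|\le CV^{1/2}$. From (3.7),
$$|\ell^Tz|\le C(NrV)^{1/2}\le Ch^{1/2}V,\qquad|z^TGw|\le CV^{1/2},\qquad|z^TGz|\le C\Pi/N .$$
Apply Lemma 1 to row $j$ of $G$, for each $j\in\mathcal J$. Since $|e_i|\le|\Delta_i|+1$, it is likely that
$$|(Ge)_j|\le CL^2s_j+C\max_i|G_{ji}\Delta_i| .$$
Multiplying by $|\Delta_j|$ and summing gives $|z^TGe|\le CL^2V^{1/2}+C\Pi/N$. Altogether,
$$|\ell^T\Delta|+|\Delta^TG\Delta|\le CL^3h^{1/2}V+C\Pi/N .$$

Now $L^3(h+N^{-1})^{1/2}\to0$ uniformly on $H_n$. Thus (3.1) gives $n\beta_n^*\le C(V+\Pi/N)$, and (3.9) follows from (3.1), (3.2) and (3.8).

Since $c_1>0$, there is $c>0$ with $P(X_1\in A,|\Delta_1|>c)>0$. A binomial tail bound makes it likely that $\sum_{X_i\in A}\Delta_i^2\ge cn$. By (3.5), (3.6) and $c_2>0$, we then have $\|d\|^2+\sum s_j^2\Delta_j^2\ge cV$. So (3.9) implies (3.10). Prescribing two points with zero errors changes none of these steps. ∎

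**(I.iv) Proof of Theorems 1 and 2.** Take $3\theta<\gamma$. Substituting (3.10) into (3.9) proves the inequality in Theorem 1.

On Hall's range, $\sup_HV\le Cm+Cn^{-4/5}\sum\Delta_j^2=O_p(m)$. Also $E\Pi(\lambda/m)^2\le Cn^{9/5}$, on bounding the maximum by a sum. Hence (3.9) gives
$$n\sup_H|D_n|=O_p(L^3n^{1/10}),\tag{3.13}$$
which completes the proof of Theorem 1.

Now let $\delta$ be as in Theorem 2, and suppose (3.9) and (3.10) hold. If $\Pi\le c\delta NV$ throughout $H$, with $c$ small enough, then $V\le Cn\beta_n$ and $|D_n|\le\delta\beta_n/4$ there. This gives $R_n\le1+\delta$, because the tolerance $n^{-2}$ is $o(\delta\inf_H\beta_n)$. So either event in (2.1) requires some $h$ and some $h$-pair with
$$|\Delta_i\Delta_j|>c\delta\{n(1+nh^5)+\Delta_i^21_A(X_i)+\Delta_j^21_A(X_j)\}.\tag{3.14}$$
Here we used $nNr=n(1+nh^5)$ and the lower bound for $s_j$ on $A$.

Since $h\ge|X_i-X_j|$ for an $h$-pair, Markov's inequality given the design yields
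$$P\Big\{\sup_{H_n}\frac{\Pi}{nNr}>c\delta\Big\}\le Cn^2(\delta n)^{-p}\int(1+n|v|^5)^{-p}dv\le Cn^{9/5}(\delta n)^{-p}.\tag{3.15}$$
Taking $M\ge p$ in Lemma 3 proves Theorem 2. ∎

### (II) Exact asymptotics

Assume (C4). Then (3.15) holds for every $p\in[2,\kappa)$. We use three standard facts about regular variation [3, Sects. 1.5–1.6]:

- $Q(x)=x^{-\kappa+o(1)}$ as $x\to\infty$.
- $Q(xv)\le Cv^{-2}Q(x)$ for $v\ge1$ and large $x$ (Potter's bound).
- $E(|\xi_1|^{2\kappa};|\xi_1|\le x)\sim x^{2\kappa}Q(x)$ (Karamata's theorem).

**(II.i) Prescribed outliers.**

**Lemma 4.** *Fix $x$ in the interior of $A$, a number $y\ne0$, and sequences $\zeta_{in}\to\zeta_i$. Condition on*
$$X_1=x,\qquad X_2=x+y/m,\qquad\Delta_i=\zeta_{in}\{nf(x)\}^{1/2}\quad(i=1,2).$$
*Then, uniformly in $h=u/m\in H_n$,*
$$n^{4/5}\beta_n(h)=\beta_\infty(u)+o_p\{I(u)\},\qquad n^{4/5}\{\beta_n(h)+D_n(h)\}=\alpha_\infty(u)+o_p\{I(u)\}.$$
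*If only the first observation is prescribed, the same holds with $\zeta_2=0$.*

*Proof.* Write $\Delta=\Delta^\circ+z$, where $z$ now contains the prescribed errors. By (3.5) and the law of large numbers, $h\sum s_j^2(\Delta_j^\circ)^2\to c_1$ in probability, uniformly in $h$. The points within $n^{-\varepsilon}$ of an endpoint of $A$ contribute only $O_p(n^{-\varepsilon})$ to this sum. Lemma 3 and (3.15), applied to $\Delta^\circ$, prove the result when $z=0$.

Now restore $z$ in (3.1) and (3.2). The linear terms change by $O\{(nr)^{1/2}\}=o(nr)$. By Lemma 1 it is likely that, for all $h$,
$$|z^TG\Delta^\circ|\le Cn^{1/2}\Big(L^2N^{-1/2}+N^{-1}\max_{|X_i-x|\le2n^{-\varepsilon}}|\Delta_i^\circ|\Big).$$
The maximum is $O_p(n^{(1-\varepsilon)/2})$, so the right side is $o_p(n/N)$ uniformly.

Finally, for prescribed indices $i,j$, (3.3) and (3.4) give
$$Nf(x)(S^TS)_{ij}=(K*K)\{(X_i-X_j)/h\}+o(1),\qquad Nf(x)(G_2)_{12}=2K(y/u)+o(1).$$
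These produce the terms in $\zeta_1,\zeta_2$. The difference between $\beta_n$ and $\beta_n^*$ is negligible by (3.8). ∎

The function $\beta_\infty$ is continuous and at least $I$. Also $\alpha_\infty\ge I$ for $u<|y|$, and $\alpha_\infty/I\to1$ as $u\to\infty$. Hence the envelope of $\alpha_\infty$ has a minimiser on $U$. Whenever it is unique, Lemma 4 implies that, in conditional probability,
$$m\hat h\to u^*,\qquad R_n\to R_\infty.\tag{3.16}$$

To check uniqueness, fix $y$ and $\zeta_1\zeta_2$. Then $\alpha_\infty$ depends on $s=\zeta_1^2+\zeta_2^2$ only through the term $su^{-1}\int K^2$. Adding the two minimising inequalities shows that, for $s<s'$, every minimiser for $s$ is at most every minimiser for $s'$. So only countably many $s$ have more than one minimiser. The map $(\zeta_1,\zeta_2)\mapsto(s,\zeta_1\zeta_2)$ has nonzero Jacobian almost everywhere. Uniqueness therefore holds almost everywhere.

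**(II.ii) Proof of Theorem 3(a).** Put $\pi_n=nQ(n^{1/2})$, and let $E$ be the event $|\hat h/h_0-1|>t-1$. Fix a small $\delta>0$. By (3.15) with $p$ close to $\kappa$, we have $\Pi/N\le\delta nr$ on $H_n$ except with probability $o(\pi_n)$.

Consider $n^{-1}\sum_{X_j\in A}\Delta_j^2/f(X_j)$, and the sum $n^{-1}\sum\Delta_j^2$ over points within $n^{-\varepsilon}$ of an endpoint of $A$. When restricted to $|\xi_j|\le n^{1/2}/L$, these sums are likely to be within $\delta$ of $\int_A\sigma^2$ and of zero respectively, by Bernstein's inequality. For small $\theta$ there is also a fixed $k$ such that, except with probability $o(\pi_n)$, at most $k$ indices have $|\xi_j|>n^{1/2}/L$.

Suppose no point within $n^{-\varepsilon}$ of $A$ has $|\xi_j|>\rho n^{1/2}$. Those $k$ indices then add at most $Ck\rho^2$ to either sum. By (3.5), (3.6) and (3.9),
$$|n^{4/5}(\beta_n+D_n)-I(mh)|\le C(\delta+k\rho^2)I(mh)\qquad\text{on }H_n .$$
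This excludes $E$ if $\delta$ and $\rho$ are small.

Two indices with $|\xi_j|>\rho n^{1/2}$ occur with probability $O(\pi_n^2)$. One such index with $X_j$ outside $A$ but within $n^{-\varepsilon}$ of it occurs with probability $o(\pi_n)$. Therefore
$$P(E)=\sum_jP(E,\ X_j\in A,\ |\xi_j|>\rho n^{1/2})+o(\pi_n).$$

With one prescribed outlier, $\alpha_\infty=\beta_\infty=I(u)+\zeta_1^2u^{-1}\int K^2$, so that
$$u^*=\min\Big\{\lambda,\ u_0\Big(1+\zeta_1^2\Big/\int_A\sigma^2\Big)^{1/5}\Big\}.$$
Here $\zeta_1$ corresponds to $\sigma(x)\xi_j/\{nf(x)\}^{1/2}$. For small $\rho$, regular variation, (3.16) and dominated convergence give
$$P(E)/\pi_n\to\int_Af(x)\Big\{\frac{f(x)}{\sigma^2(x)}(t^5-1)\int_A\sigma^2\Big\}^{-\kappa/2}dx,$$
as required.

For the last assertion, note that $\beta_\infty(u_0)>t\min_U\beta_\infty$ when $|\zeta_1|$ is large, since $t<\lambda/u_0$. Apply Lemma 4 and Bonferroni's inequality. ∎

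**(II.iii) Proof of Theorem 3(b).** Now put $\pi_n=nQ(n^{3/5})$. Since $\kappa>2$, we have $9/5-\kappa<1-3\kappa/5$. For $p$ close to $\kappa$ and small $\theta$, it follows that
$$\Pi(\lambda/m)\le n/L,\qquad\max|\Delta_j|\le Ln^{3/5}$$
except with probability $o(\pi_n)$.

Use the decomposition in the proof of Lemma 3. After discarding another event of probability $o(\pi_n)$, we have $|\mathcal J|\le k$ for a fixed $k$, and $V\le CL^2n^{2/5}$. Then (3.2), (3.8), (3.11) and (3.12) give, uniformly on $H$,
$$nD_n=-2\sum_{j\in\mathcal J}\Delta_j\{d_j+(G_2\Delta)_j\}+o(m).\tag{3.17}$$

By (3.4), the off-diagonal entries in row $j$ of $G_2$ differ from
$$a_{ji}=\{1_A(X_i)+1_A(X_j)\}K_{ij}/\{Nf(X_j)\}$$
by a factor $1+O(n^{-1/5})$. The difference of the two rows has norm $O(n^{-3/5})$. By Lemma 1, it is likely that replacing one row by the other changes (3.17) by $O(L^3+\Pi/N)=o(m)$.

Define
$$T_j=n^{2/5}\sup_H\Big|d_j+\sum_{i\ne j}a_{ji}\Delta_i\Big|,\qquad W_j=2n^{-3/5}|\Delta_j|T_j,$$
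with $T_j=0$ if $X_j\notin A''$. Thus $W_j$ is the supremum of the modulus of the $j$th term in the resulting expansion of $n^{4/5}D_n$. The variable $T_j$ is independent of $\xi_j$.

The kernel is a mixture of indicators of symmetric intervals. Order the $O(n^{4/5})$ neighbours of $X_j$ by their distance from it. Then $T_j$ is at most $C$ plus $Cn^{-2/5}$ times the largest modulus of a partial sum of the variables $\{1_A(X_i)+1_A(X_j)\}\Delta_i$.

For independent centred variables $e_i$ with total variance $v$, the Fuk–Nagaev inequality [6] gives
$$P\Big(\Big|\sum e_i\Big|>x\Big)\le\sum P(|e_i|>x/\kappa)+C_\kappa(v/x^2)^\kappa .$$
Etemadi's inequality [2] bounds the probability that some partial sum exceeds $3x$ in modulus by three times the largest probability that a given partial sum exceeds $x$. Hence, given a regular design,
$$P(T_j>x)\le Cx^{-2\kappa}+Cn^{4/5}Q(cxn^{2/5}).$$
For fixed $\tau,\rho>0$, Karamata's theorem now yields
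$$\begin{aligned}nP(W_1>\tau,\ |\xi_1|\le\rho n^{3/5})&\le CnE\{(n^{-3/5}|\xi_1|)^{2\kappa};|\xi_1|\le\rho n^{3/5}\}\\&\quad+Cn^{9/5}P(|\xi_1\xi_2|>cn)+o(\pi_n)\\&\le\{C\rho^\kappa+o(1)\}\pi_n,\end{aligned}$$
where $C$ depends on $\tau$ but not on $\rho$.

Two indices with $|\xi_j|>\rho n^{3/5}$ occur with probability $O(\pi_n^2)$. So, up to an error of $\{C\rho^\kappa+o(1)\}\pi_n$, the probability in the theorem lies between the two numbers
$$nP\{W_1>\delta\pm(k+1)\tau,\ |\xi_1|>\rho n^{3/5}\}.\tag{3.18}$$

Condition on $X_1=x$. If $x\notin A$, then $T_1=0$ for large $n$. If $x$ is interior to $A$, Donsker's theorem [2] shows that
$$n^{-2/5}\sum_{i\ne1}\Delta_i1(m|X_i-x|\le v),\qquad0\le v\le\lambda,$$
converges weakly to $\sigma(x)f(x)^{1/2}\{W(v)-W(-v)\}$. Here regularity of the design controls the number of summands, and Kolmogorov's inequality allows $\sigma(X_i)$ to be replaced by $\sigma(x)$. The mixture representation of $K$ and (3.6) then give $T_1\to Z_x$ in distribution.

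By independence and regular variation, (3.18) divided by $\pi_n$ converges to
$$\int_Af(x)\,E\min\Big[\rho^{-\kappa},\Big\{\frac{2\sigma(x)Z_x}{\delta\pm(k+1)\tau}\Big\}^\kappa\Big]dx .$$
The moments of $Z_x$ are bounded on $A$, again by the mixture representation. Let $\rho\to0$ and then $\tau\to0$. ∎

**(II.iv) Proof of Theorem 4(a).** Put $\pi_n=n^{9/5}Q(n^{1/2})^2$. Apart from an event of probability $o(\pi_n)$, the inequality $R_n>t$ implies (3.14) for some $h$-pair, with $\delta=\min(t-1,1)$.

If one member of the pair is outside $A$, both are within $2h$ of an endpoint $a$ of $A$. Then
$$|\Delta_i\Delta_j|>cn(1+n|X_i-a|^5+n|X_j-a|^5).$$
As in (3.15), such a pair exists with probability $O(n^{8/5-p})$. This is $o(\pi_n)$ when $p>\kappa-1/5$.

If both members are in $A$, (3.14) forces $|\Delta_i|$ and $|\Delta_j|$ to be comparable. For all sufficiently small $\rho>0$ it therefore implies the event
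$$E_{ij}=\big\{X_i,X_j\in A,\ \ \min(\xi_i^2,\xi_j^2)>\rho n(1+n|X_i-X_j|^5)\big\}.$$
By Potter's bound,
$$P(E_{12})\le Cm^{-1}Q(n^{1/2})^2,\qquad P(E_{12}\cap E_{13})\le Cm^{-2}Q(n^{1/2})^3 .$$
Events with disjoint indices are independent. Bonferroni's inequalities now give $P(R_n>t)=O(\pi_n)$ and
$$P(R_n>t)=\sum_{i<j}P(R_n>t,\ E_{ij})+o(\pi_n).\tag{3.19}$$

In each term use the coordinates $x=X_i$ and $y=m(X_j-X_i)$, whose density is $m^{-1}f(x)f(x+y/m)$. Away from zero, the measure $P(n^{-1/2}\xi_1\in\cdot)/Q(n^{1/2})$ converges weakly to $\nu$. Rescaling its argument by $\sigma(x)f(x)^{-1/2}$ multiplies $\nu$ by $\{\sigma^2(x)/f(x)\}^{\kappa/2}$. After summing over pairs and dividing by $\pi_n$, the limiting measure of $(x,y,\zeta_1,\zeta_2)$ is thus
$$\tfrac12\sigma^{2\kappa}(x)f(x)^{2-\kappa}\,dx\,dy\,\nu(d\zeta_1)\,\nu(d\zeta_2),$$
restricted to $x\in A$ and $\min(\zeta_1^2,\zeta_2^2)>\rho(1+|y|^5)\sigma^2(x)/f(x)$.

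Fix $x$ and $y$, and suppose $u^*$ is unique and $R_\infty\ne t$. By (3.16), the conditional probability of $R_n>t$ tends to $1(R_\infty>t)$ along every sequence $(\zeta_{1n},\zeta_{2n})\to(\zeta_1,\zeta_2)$. Fatou's lemma in (3.19), followed by $\rho\to0$, shows that $\Psi(t)<\infty$.

At a continuity point of $\Psi$ the set $\{R_\infty=t\}$ is null. We may then pass to the limit in (3.19), by weak convergence in $(\zeta_1,\zeta_2)$ and dominated convergence in $(x,y)$. Potter's bound supplies the dominating function. Letting $\rho\to0$ gives the stated limit.

It remains to prove positivity. For $1<t<\lambda/\eta$ choose $u_1<u_2<u_3$ in the interior of $U$ with $u_3/u_2>t$. Take $\zeta_1=\zeta_2=\zeta$, with a sign charged by $\nu$. Then $\alpha_\infty=I+\zeta^2a_y$ and $\beta_\infty=I+\zeta^2b_y$, where
$$b_y(u)=2u^{-1}\{(K*K)(0)+(K*K)(y/u)\},\qquad a_y(u)=b_y(u)-4K_u(y).$$
We claim that, for all small $y>0$,
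$$a_y(u_1)<\inf_{u\ge u_2}a_y(u),\qquad\inf_{u\le u_2}b_y(u)>t\,b_y(u_3).\tag{3.20}$$
For the second inequality, note that $ub_y(u)\ge2\int K^2$ for all $u$, and that $ub_y(u)\to4\int K^2$ uniformly on $u\ge u_2/2$ as $y\to0$. For the first there are two cases.

- If $K$ is not a uniform density, then $K(0+)>\int K^2$. So $a_y$ converges uniformly on $[u_1,\infty)$ to the strictly increasing function $-4\{K(0+)-\int K^2\}/u$.
- If $K$ is uniform on an interval of length $v$, then $a_y(u)=-2y/(vu)^2$ on $[u_1,\infty)$ for small $y$. This too is strictly increasing.

By (3.20), large $|\zeta|$ forces $u^*\le u_2$ and $R_\infty>t$. The strict inequalities giving these conclusions persist for $(\zeta_1,\zeta_2)$ near $(\zeta,\zeta)$. Fubini's theorem gives $\Psi(t)>0$. ∎

**(II.v) Proof of Theorem 4(b).** Take $h=h_0$ and $3\theta<\gamma$, and choose $v>0$ with $K(v)>0$. For a constant $C_0$, let $E_{ij}$ now be the event that $X_i$ lies in the middle half of $A$, that $|X_i-X_j|\le vh_0$, and that
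$$C_0(\delta n)^{1/2}<|\xi_i|,\ |\xi_j|\le2C_0(\delta n)^{1/2}.$$
Given $E_{ij}$, write $\Delta=\Delta^\circ+z$ as in Lemma 4. By that lemma with $\zeta_1=\zeta_2=0$,
$$n\beta_n(h_0)=\{I(u_0)+o_p(1)\}m .$$

The bound (3.13) applies to $\Delta^\circ$. By (3.7) and Chebyshev's inequality, $d^Tz$ and $z^TG_2\Delta^\circ$ are $O_p(n^{1/10})$. Hence (3.2) and (3.8) give
$$nD_n(h_0)=-z^TG_2z+o_p(\delta m).$$
On the other hand $|z^TG_2z|\ge cC_0^2\delta m$, with $c$ independent of $C_0$. For large $C_0$, the conditional probability that $|D_n(h_0)|>\delta\beta_n(h_0)$ therefore tends to one.

The sum $\sum_{i<j}P(E_{ij})$ has exact order $\pi_n=n^{9/5}Q\{(\delta n)^{1/2}\}^2$. The probabilities of the pairwise intersections sum to
$$O\big[\pi_n^2+\pi_nn^{4/5}Q\{(\delta n)^{1/2}\}\big].$$
This is $o(\pi_n)$, because $\delta n\ge n^{9/10}$ and $\kappa>2$. Bonferroni's inequality completes the proof. ∎
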